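# Order √3 and Its Optimality for Two-Step Methods with Real Weights Converging Nontangentially to Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the parametric two-step family of Argyros, Shakhno and Shakhov can converge to a solution at which the derivative is singular. Suppose that the second derivative is Lipschitz, that the first derivative at the solution has closed range, and that the operator is 2-regular in one null direction. We give real weights with order $\sqrt3$ from an open starlike set of starting points. The same weights have order at least three at nonsingular solutions. This improves Kelley's orders, which are below $(1+\sqrt5)/2$. We then prove two matching barriers. On an explicit polynomial system in $\mathbb R^7$, no real weights give nontangential convergence with R-order above $\sqrt3$ from a starting point outside the kernel. For $C^3$ operators on a Hilbert space with one-dimensional kernel, no deterministic rule for real weights, even with unlimited memory, guarantees Q-order above $\sqrt3$ inside a prescribed cone about the kernel.

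**Keywords:** two-step methods; singular solution; 2-regularity; order barrier; Banach space

**MSC:** 65H10; 65J15; 47J25

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$. To approximate a solution $x^*$ of
$$F(x)=0,\tag{1}$$
Argyros, Shakhno and Shakhov [1] study the family
$$\begin{aligned}d_n&=F'(x_n)^{-1}F(x_n),& y_n&=x_n-d_n,\\ u_n&=F'(x_n)^{-1}F(y_n),& x_{n+1}&=x_n-p_nd_n-q_nu_n.\end{aligned}\tag{2}$$
The weights may depend on earlier iterates. We take them to be real numbers, as in all the particular members treated in [1].

Remark 1 of [1] suggests that $F'(x^*)$ may be singular in that analysis. However, the inequality $g_0(0)<1$ used there makes $F'(x^*)$ invertible, and the three members tested in [1] converge only linearly on $x^2=0$ (Section 5). This raises a question: *what is the highest order that any choice of weights in (2) can reach at a singular solution?*

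Put $e_n=x_n-x^*$ and $r_n=\|e_n\|$. When $r_n\to0$, the *Q-order* is $\liminf(\log r_{n+1}/\log r_n)$ and the *R-order* is $\liminf|\log r_n|^{1/n}$. The Q-order never exceeds the R-order. If $F'$ is Lipschitz and $F'(x^*)$ has a nonzero kernel, then $\|F'(x_n)^{-1}\|\ge c/r_n$. We call the convergence *nontangential* if the reverse estimate also holds:
$$\|F'(x_n)^{-1}\|=O(1/r_n).\tag{3}$$
The classical theory of Newton's method at singular points works in regions where (3) holds, and gives linear convergence there [2–4].

Acceleration by overrelaxation, extrapolation and Anderson mixing is studied in [5–9]. The closest work is that of Kelley [10]. His scheme is the member of (2) with $p_n=1$ and with $q_n$ equal to $4$ minus a small damping term. At first-order singularities he proves Q-order $1+\alpha$ for $\alpha<(\sqrt5-1)/2$. Bordering methods reach order two with additional evaluations [5], and lie outside (2). The recent barriers of Kung–Traub type [11,12] concern nonsingular solutions. We know of no earlier barrier for (2) at singular ones.

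For nontangential convergence the answer is $\sqrt3$.

- Theorem 1 attains this order under a directional regularity condition. The kernel may have any dimension, and the solution need not be isolated. The form of the weight is Kelley's; the gain comes from a cancellation in Lemma 2.
- Theorem 2 gives one polynomial system on which, from any point outside the kernel, no real weights satisfying (3) have a higher R-order. This includes weights chosen with knowledge of $x^*$.
- Theorem 3 treats one-dimensional kernels in Hilbert space. It bounds the Q-order of every deterministic rule whose iterates stay in a prescribed cone. Its proof uses the idea of indistinguishable problems from [13,14].

The number $\sqrt3$ arises as follows. Let $w$ be the distance of the error from the kernel. A fully accelerated step changes $(r,w)$ into about $(w^2/r,\ rw)$, and the matrix of exponents has eigenvalues $\pm\sqrt3$.

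Section 2 contains the local convergence analysis, and Sections 3 and 4 contain the barriers. Examples and conclusions follow in Sections 5 and 6.

## 2. Local Convergence Analysis

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and
$$\rho=\sqrt3,\qquad \alpha=\rho-1,\qquad \gamma=1+\alpha/2,\qquad\text{so that}\qquad 2\gamma-1=\rho,\quad \gamma\rho=1+\gamma .$$
We use the following conditions.

**(H₁)** $F(x^*)=0$, and $F''$ exists and is Lipschitz near $x^*$. Put $A=F'(x^*)$ and $T=\frac12F''(x^*)$.

**(H₂)** The range $AX$ is closed and $N=\ker A\neq\{0\}$.

Let $\Pi:Y\to Y/AX$ be the quotient map. Call $a\in X$ *regular* if the map $T_a:N\to Y/AX$, $T_ak=\Pi T(a,k)$, is bijective.

**(H₃)** The vector $a$ is regular, and so is $\phi=T_a^{-1}\Pi T(a,a)\in N$.

**Remark 1.** For $a\in N$ we have $\phi=a$, and (H₃) is 2-regularity in the direction $a$, as in [4]. In finite dimensions, one such direction implies (H₃) for all $a$ outside a proper algebraic set.

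The weights are $p_n=1$, $q_0=0$ and, for $n\ge1$,
$$q_n=\begin{cases}1,&\|u_n\|\le\|d_n\|/8,\\ 4-K_n\|d_n\|^{\alpha},&\text{otherwise.}\end{cases}\tag{4}$$

The first lemma is standard [2–4]. We prove it because no complements of $N$ or $AX$ are assumed.

**Lemma 1.** *Suppose (H₁) and (H₂), and let $a$ be regular. There are $\eta,\delta>0$ such that, if $e=\tau b$ with $\|b-a\|\le\eta$ and $0<\tau\le\delta$, then $J=F'(x^*+e)$ is invertible and*
$$\|J^{-1}\|\le C/\|e\|,\qquad \|J^{-1}f\|\le C\|f\|\quad(f\in AX).\tag{5}$$

**Proof.** By the open mapping theorem, each $f\in AX$ has a preimage of norm at most $C\|f\|$. Write $J=A+2\tau T(a,\cdot)+E$, where $\|E\|\le C\tau(\eta+\tau)$.

Given $f\in Y$, put $k=T_a^{-1}\Pi f/(2\tau)$, and choose $z$ with $Az=f-2\tau T(a,k)$ and $\|z\|\le C\|f\|$. For small $\eta,\delta$,
$$\|J(k+z)-f\|=\|Ek+(J-A)z\|\le\|f\|/2 .$$
Repeating this on the remainder solves $Jx=f$ with $\|x\|\le C\|f\|/\tau$.

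If $Jx=0$, then $\|Ax\|\le C\tau\|x\|$, so $x=k+z$ with $k\in N$ and $\|z\|\le C\tau\|x\|$. The equation $\Pi Jx=0$ then gives $\|k\|\le C(\eta+\tau)\|x\|$, whence $x=0$. The second bound in (5) follows from $J^{-1}Az=z-J^{-1}(J-A)z$. □

**Lemma 2.** *Let $x=x^*+e$ be as in Lemma 1, with $\delta$ small. Put $r=\|e\|$ and $w=\|Ae\|$, define $y,u$ by (2), and let $\bar y=y-x^*$. Then*
$$\|e-2\bar y\|\le C(w+r^2),\qquad \|\bar y-4u\|\le C\Big(\frac{w^2}r+r^2\Big),\qquad \|A\bar y\|+\|Au\|\le C(rw+r^3).\tag{6}$$

**Proof.** We have $F(x)=Ae+T(e,e)+O(r^3)$ and $J=A+2T(e,\cdot)+O(r^2)$. Hence
$$J\bar y=Je-F(x)=T(e,e)+O(r^3),\tag{7}$$
so $\bar y=O(r)$. Put $h=e-2\bar y$. Then $Jh=Ae+O(r^3)$, and (5) gives the first estimate.

Equation (7) also gives $A\bar y=T(e,h)+O(r^3)=O(rw+r^3)$. Therefore
$$4T(\bar y,\bar y)=T(e-h,e-h)=J\bar y-2A\bar y+T(h,h)+O(r^3).$$
Since $Ju=F(y)=A\bar y+T(\bar y,\bar y)+O(r^3)$, we obtain
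$$J(4u-\bar y)=2A\bar y+T(h,h)+O(r^3).\tag{8}$$
The only term of (8) that is linear in $h$ lies in $AX$, where $J^{-1}$ is uniformly bounded. Thus (5) and $w\le Cr$ give the second estimate. Finally, (8) and $\|J-A\|\le Cr$ give $A(4u-\bar y)=O(rw+r^3)$. □

**Theorem 1.** *Suppose (H₁)–(H₃). There are $\eta,\delta,K_0>0$ with the following property. Let $x_0=x^*+\tau b$ with $\|b-a\|\le\eta$ and $0<\tau\le\delta$, and use weights (4) with*
$$K_0\le K_n\le\log(1/\|d_n\|).$$
*Then method (2) is well defined and converges nontangentially to $x^*$, and*
$$cK_nr_n^{\sqrt3}\le r_{n+1}\le CK_nr_n^{\sqrt3}\qquad(n\ge1).\tag{9}$$
*In particular, its Q-order and R-order equal $\sqrt3$. The choice $K_n=\log(1/\|d_n\|)$ is admissible. So is any constant $K\ge K_0$, after $\delta$ is reduced.*

**Proof.** Put $w_n=\|Ae_n\|$ and $\psi=\phi/\|\phi\|$. Let $\eta_1$ be an aperture given by Lemma 1 for $\psi$. We show by induction that, for $n\ge1$,
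$$\|e_n/r_n-\psi\|\le(1-2^{-n})\eta_1,\qquad r_n^{2-\rho}\le2^{-n},\qquad w_n\le2^{-n}r_n^\gamma,\qquad r_n\le r_1 .\tag{10}$$

The first step is Newton's. By (7),
$$F'(x_0)\big(e_1-\tfrac\tau2\phi\big)=\tau^2\big[T(a,a)-T(a,\phi)+O(\eta+\tau)\big],$$
and $T(a,a)-T(a,\phi)\in AX$. So (5) gives $e_1=\frac\tau2(\phi+O(\eta+\tau))$, while (6) gives $w_1\le Cr_1^2$. Hence (10) holds for $n=1$ if $\eta$ and $\delta$ are small.

Assume (10) for $n$. By (6),
$$d_n=\tfrac12e_n+O(2^{-n}r_n^\gamma),\qquad u_n=\tfrac18e_n+O(2^{-n}r_n^\gamma),\qquad \bar y_n-4u_n=O(2^{-n}r_n^\rho).$$
Thus (4) selects $q_n=4-\omega$, where $\omega=K_n\|d_n\|^\alpha$ is small and comparable to $K_nr_n^\alpha$. It follows that
$$e_{n+1}=(\bar y_n-4u_n)+\omega u_n=\frac\omega8(e_n+z_n),\qquad \|z_n\|\le C2^{-n}\big(r_1^{\gamma-1}+K_0^{-1}\big)r_n .$$
Take $K_0$ large and then $\delta$ small. The unit vector $e_n/r_n$ then moves by at most $2^{-n-1}\eta_1$, estimate (9) holds, and $r_{n+1}\le r_n/16$. Since $16^{2-\rho}>2$, only the bound on $w_{n+1}$ remains. By (6), (9) and $\gamma\rho=1+\gamma$,
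$$w_{n+1}\le C(r_nw_n+r_n^3)\le C2^{-n}r_n^{1+\gamma}\le C2^{-n}K_0^{-\gamma}r_{n+1}^\gamma\le2^{-n-1}r_{n+1}^\gamma .$$
This completes the induction, and (3) follows from Lemma 1. □

**Remark 2.** The user need not know whether $x^*$ is singular. If (H₁) holds and $A$ is invertible, then $\|u_n\|=O(\|d_n\|^2)$ near $x^*$. Rule (4) then selects $q_n=1$, which is Traub's method of order at least three.

## 3. A Barrier for Arbitrary Real Weights

Identify $\mathbb R^7$ with the pairs $x=(\xi,v)$, where $\xi=s\mathbf i+t\mathbf j+z\mathbf k$ is an imaginary quaternion and $v$ is a quaternion. On the ball $D=\{|x|<1/2\}$ define
$$F(x)=\big(s^2,\ \ t^2+|G|^2,\ \ z^2+z^3,\ \ G\big),\qquad G=(1+\xi)v.\tag{11}$$
The only solution in $D$ is $x^*=0$, and $N=\{v=0\}$. The derivative $F'(x)$ is invertible exactly when $stz\ne0$. Every vector $a=(\xi,v)$ with $stz\neq0$ satisfies (H₃), with $\phi=(s,\ t+|v|^2/t,\ z,\ 0)$. So Theorem 1 applies in all these directions.

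A hat denotes the $\xi$-component of a vector, and a subscript $+$ denotes the next iterate.

**Lemma 3.** *For one step of (2) on (11), with any real $p,q$, we have*
$$(1+\xi)v_+=Mv,\qquad M=\theta(1+\xi)+\Xi,\qquad \Xi=(p-\kappa q)\hat d+q\hat u,\tag{12}$$
*where*
$$\theta=1-p-\frac{q|\hat d|^2}{1+|\xi|^2},\qquad \kappa=1-\frac{2\langle\hat d,\xi\rangle}{1+|\xi|^2}.$$
*Moreover, $M\ne0$.*

**Proof.** The derivative of $G$ sends $(\xi',v')$ to $\xi'v+(1+\xi)v'$. So the $v$-component of $y$ is $(1+\xi)^{-1}\hat dv$, and
$$G(y)=\hat dv-\hat d(1+\xi)^{-1}\hat dv.$$
Applying $G'(x)$ to $x-x_+=pd+qu$ gives
$$(1+\xi)v_+=(1-p)G+(p\hat d+q\hat u)v-qG(y).$$
Now (12) follows from $(1+\xi)^{-1}=(1-\xi)/(1+|\xi|^2)$, $\hat d^{\,2}=-|\hat d|^2$ and $\hat d\xi\hat d=|\hat d|^2\xi-2\langle\hat d,\xi\rangle\hat d$.

The first equation of (11) gives $\hat d_s=4\hat u_s=s/2\neq0$. The third gives
$$\hat d_z=\frac{z(1+z)}{2+3z},\qquad \frac{4\hat u_z}{\hat d_z}-1=\frac{z(4+10z+5z^2)}{(2+3z)^3}\ne0\qquad(0<|z|<1/2).\tag{13}$$
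Thus $\hat d$ and $\hat u$ are linearly independent. If $M=0$, then its real part $\theta$ vanishes and $\Xi=0$. Independence gives $p=q=0$, so $\theta=1$, a contradiction. □

**Theorem 2.** *Apply (2) to (11) with arbitrary real sequences $\{p_n\},\{q_n\}$, from any $x_0$ with $v_0\neq0$. No iterate equals $x^*$. If the iterates converge nontangentially to $x^*$, then there is a constant $C$ such that*
$$\|x_n-x^*\|\ge\exp\big(-C\,3^{n/2}\big)\qquad\text{for all }n.$$
*In particular, the R-order and the Q-order are at most $\sqrt3$.*

**Proof.** Lemma 3 gives $v_n\ne0$ for all $n$. Consider a step with $n$ large, and put $r=|x|$, $w=|v|$ and $\mu=|v_+|/|v|$.

*Step 1: estimates for one step.* The rows $F_1'$, $F_2'-2\langle G,G'\,\cdot\rangle$ and $F_3'$ have norms $2|s|$, $2|t|$ and $O(|z|)$. So (3) implies $|s|,|t|,|z|\ge cr$. The number $\zeta=|G|^2/t^2$ is therefore bounded and comparable to $w^2/r^2$. The second equation of (11) gives
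$$\hat d_t=\frac t2(1-\zeta),\qquad \hat u_t=\frac t8(1+\zeta)^2+\frac{|G(y)|^2-2\langle G,G(y)\rangle}{2t}.$$
Hence $\hat d=O(r)$, $G(y)=O(rw)$, and the last fraction is $O(r\zeta|t|)$. By (13),
$$\hat d_z=\tfrac z2\big(1-\tfrac z2+O(z^2)\big),\qquad \hat u_z=\tfrac z8\big(1+O(z^2)\big).$$
For $V=a_0\xi+a_1\hat d+a_2\hat u$ with $a_1,a_2$ bounded, we get
$$\frac{V_t}t-\frac{V_s}s=\zeta\Big(-\frac{a_1}2+\frac{a_2(2+\zeta)}8+O(r)\Big),\qquad \frac{V_z}z-\frac{V_s}s=z\Big(-\frac{a_1}4+O(r)\Big).$$
The left sides are $O(|V|/r)$. The brackets stay away from zero when $(a_1,a_2)$ is close to $(-\frac13,\frac43)$ or to $(-1,-4)$. In both cases, therefore,
$$|V|\ge c\,(w^2/r+r^2).\tag{14}$$
Finally, the quaternion norm is multiplicative, so (12) gives
$$|\Xi|\le C\mu,\qquad p=1+O(\mu+|q|r^2),\qquad \kappa=1+O(r^2).\tag{15}$$

*Step 2: three types of step.* Put $\sigma=-\log r$ and $\nu=-\log w$, so that $0<\sigma\le\nu$. Fix a small $\varepsilon>0$, and note that $s_+=(1-p/2-q/8)s$.

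(a) Suppose $\mu\le\varepsilon r$. Since $\Xi_s=s(p/2-\kappa q/2+q/8)$, (15) gives $p=1+O(\varepsilon)$ and $q=\frac43+O(\varepsilon)$. So $|s_+|\ge|s|/4$, and (14) applies to $V=\Xi$. Hence
$$\sigma_+\le\sigma+C,\qquad \nu_+\le\min\{3\nu-\sigma,\ \nu+2\sigma\}+C.$$

(b) Suppose $\varepsilon r<\mu<\varepsilon$. If $|s_+|\ge\varepsilon|s|$, then $r_+\ge cr$. Otherwise (15) gives $p=1+O(\varepsilon)$ and $q=4+O(\varepsilon)$, and (14) applies to $V=\xi_+$. In either case
$$\sigma_+\le\min\{2\nu-\sigma,\ 2\sigma\}+C,\qquad \nu_+\le\nu+\sigma+C.$$

(c) Suppose $\mu\ge\varepsilon$. Then $\sigma_+\le\nu_+\le\nu+C$.

*Step 3: growth of $\nu$.* Cut the late steps into blocks, each made of $m\ge0$ steps of type (a) followed by one step of type (b) or (c). A last block may consist of infinitely many steps of type (a). For a finite block, use unprimed letters at its start, one prime before its last step, and two primes after it. The next three displays omit additive errors of size $O((m+1)^2)$.

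If $m=0$, then
$$\nu''\le\nu+\sigma,\qquad \nu''+\sigma''\le3\nu.$$
If $m\ge1$, then
$$\sigma'\le\sigma,\qquad \nu'\le\min\{3\nu-\sigma,\ \nu+2\sigma\}+2(m-1)\sigma.$$
The minimum is at most $7\nu/3$, so
$$\nu''\le\nu'+\sigma'\le(2m+1)\nu,\qquad \nu''+\sigma''\le\max\{\nu'+3\sigma',\ 2\nu'\}\le(4m+1)\nu .$$
For $m\ge1$ we have $2m+1\le\rho^{m+1}$ and $4m+1\le\rho^{m+2}$. Therefore the quantity $\Phi=\max\{\nu,(\nu+\sigma)/\rho\}$ satisfies, for every $m\ge0$,
$$\Phi''\le\rho^{m+1}(\Phi+C).$$
A block starting at index $n$ thus increases $\rho^{-n}\Phi_n$ by at most $C\rho^{-n}$. Hence $\nu_n\le C\rho^n$ at the starts of blocks. Inside any block, $\nu_{n+i}\le(2i+1)\nu_n+Ci^2\le C\rho^{n+i}$. Since $r_n\ge|v_n|$, the theorem follows. □

## 4. A Barrier for One-Dimensional Kernels

The proof of Theorem 2 compares several kernel components. When $\dim N=1$ we use a different obstruction: the computed values do not locate $x^*$ accurately enough.

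Regard $\mathcal H=L^2([1,2];\mathbb C)$ as a real Hilbert space, and let $B$ be multiplication by $i\omega$, $\omega\in[1,2]$. On $X=\mathbb R\times\mathcal H$, let $\mathcal F_\eta$ be the class of operators
$$F(s,v)=\big(f(s,v),\ e^{sB}v\big),\qquad f=s^2+g(s,v),\qquad \|g\|_{C^3(X)}\le\eta,$$
such that $f=\partial_sf=0$ at some point $x^*=(s^*,0)$. For small $\eta$ this point is unique, $N=\mathbb R\times\{0\}$, and (H₁)–(H₃) hold with $a=(1,0)$.

A *rule* chooses real $p_n,q_n$ as arbitrary deterministic functions of the data
$$x_k,\quad F(x_k),\quad F'(x_k),\quad F(y_k)\qquad(0\le k\le n).$$
Fix $\Theta>0$, and write $x_k=(s_k,v_k)$ and $h_k=s_k-s^*$. Call a run *fast* if it is well defined, converges to $x^*$ with Q-order greater than $\sqrt3$, and satisfies
$$\|v_k\|\le\Theta|h_k|\qquad\text{for all }k.\tag{16}$$
From now on $\eta$ is small in terms of $\Theta$, and $v_0\ne0$. In a fast run $|h_k|$ is comparable to $r_k$.

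The first lemma shows that every step produces a new direction of appreciable size.

**Lemma 4.** *For a fast run on $F\in\mathcal F_\eta$ there is $\varepsilon\in(0,\alpha/2)$ such that, for every fixed $L$ and all large $n$,*
$$\operatorname{dist}\big(v_n,\operatorname{span}_{\mathbb R}\{v_{n-L},\dots,v_{n-1}\}\big)\ge r_n^{\gamma-\varepsilon}.$$

**Proof.** Let hats now denote $s$-components. The second equation of $F$ shows that the $v$-component of $y_k$ is $\hat d_kBv_k$, and that $v_{k+1}=m_k(B)v_k$, where
$$m_k(z)=1-p_k+(h_k-h_{k+1})z-q_k\hat d_k\,z\,e^{-\hat d_kz}.$$
The first equation gives
$$\hat d_k=\frac{f-f_vv_k}{f_s-f_vBv_k},\qquad \hat u_k=\frac{f(y_k)-f_ve^{-\hat d_kB}\hat d_kBv_k}{f_s-f_vBv_k},$$
where $f,f_s,f_v$ without an argument are evaluated at $x_k$. By (16) and Taylor's formula,
$$\hat d_k=h_k\big(\tfrac12+O(\eta)\big),\qquad \hat u_k=h_k\big(\tfrac18+O(\eta)\big).\tag{17}$$
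No $m_k$ vanishes identically. Otherwise $p_k=1$, $q_k=0$ and $h_{k+1}=h_k$, although these weights give $h_{k+1}=h_k-\hat d_k$. The $m_k$ are entire, so $v_k\ne0$ for all $k$.

Choose $\rho_1>\rho$ with $r_{k+1}\le r_k^{\rho_1}$ for large $k$. Then $p_k\hat d_k+q_k\hat u_k=h_k(1+o(1))$. Put $b_k=1-p_k$. By (17), $q_k=O(1+|b_k|)$, and the linear coefficient of $m_k$ is
$$\beta_k=-h_k\big(1+2b_k+O(\eta)(1+|b_k|)+o(1)\big).$$
Treating $|b_k|\ge1/10$ and $|b_k|<1/10$ separately, we obtain an index $k_0$ such that
$$|m_k(i\omega)|\ge c(|b_k|+r_k)\qquad(k\ge k_0,\ 1\le\omega\le2).\tag{18}$$
Choose a set $S\subset[1,2]$ of positive measure on which $|v_{k_0}|\ge c$. Then
$$|v_k|\ge c^k\prod_{j=k_0}^{k-1}r_j\quad\text{on }S,\qquad \prod_{j=k_0}^{k-1}r_j\ge r_k^{1/(\rho_1-1)}.\tag{19}$$
Here $1/(\rho_1-1)<\gamma$ and $c^k=r_k^{o(1)}$. So $\|v_k\|\ge r_k^\gamma$ for large $k$, and (18) gives
$$|b_k|\le C\|v_{k+1}\|/\|v_k\|\le Cr_k^{\rho-\gamma},\qquad \rho-\gamma>\tfrac13 .$$
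In particular, $q_k$ is bounded and $|\beta_k|$ is comparable to $r_k$.

For a power series put $\|\sum P_iz^i\|_R=\sum|P_i|R^i$; this norm is submultiplicative. With $R_k=r_k^{-3/4}$,
$$\|m_k-\beta_kz\|_{R_k}\le|b_k|+Cr_k^2R_k^2=o(|\beta_k|R_k).\tag{20}$$
Given real numbers $c_k$, define $P_n=1$ and $P_k=m_kP_{k+1}-c_k$ for $n-L\le k<n$. Then $P_{n-L}(B)v_{n-L}=v_n-\sum c_kv_k$. Split $P_k=P_k^-+P_k^+$, where $P_k^-$ contains the terms of degree at most $n-k$. We claim that, for $R\le R_k$ and uniformly in the numbers $c_j$,
$$\|P_k^+\|_R=o(1)\|P_k^-\|_R,\qquad \|P_k^-\|_R\ge(1-o(1))R^{n-k}\prod_{j=k}^{n-1}|\beta_j|.\tag{21}$$
Division by $R^{n-k}$ shows that both statements persist when $R$ decreases. They are trivial for $k=n$. Assume them for $k+1$, and take $R=R_k\le R_{k+1}$. By (20), the nonconstant part of $P_k$ differs from $\beta_kzP_{k+1}^-$ by $o(1)\|\beta_kzP_{k+1}^-\|_R$. This proves (21) for $k$.

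Now take $k=n-L$ and $R=2$. On polynomials of degree at most $L$, the norms $\|P\|_2$ and $\|P(i\,\cdot)\|_{L^2(S)}$ are equivalent. So (21) gives
$$\|P_{n-L}(i\,\cdot)\|_{L^2(S)}\ge c\prod_{j=n-L}^{n-1}r_j.$$
Together with (19), this proves the lemma for any small $\varepsilon<\gamma-1/(\rho_1-1)$. □

**Lemma 5.** *Suppose that a rule has a fast run on $F\in\mathcal F_\eta$. For all large $n$ there is $\tilde f$, with $\|\tilde f-f\|_{C^3}\to0$ as $n\to\infty$, such that replacing $f$ by $\tilde f$ preserves the data for $k\le n$, and $\tilde f=\partial_s\tilde f=0$ at $(s^*+r_n^\rho,0)$.*

**Proof.** Use the coordinate $h=s-s^*$. Put $r=r_n$, $\zeta=r^\alpha$ and $\delta=\zeta r=r^\rho$. Take $\varepsilon$ from Lemma 4, and fix $L$ with $\rho^{-L}<\varepsilon$.

*Step 1: a quadratic perturbation.* Let $P(h)$ be the polynomial of degree at most two that vanishes at $h_n-\hat d_n$ and makes $h\mapsto f(s^*+h,0)+P(h)$ vanish together with its derivative at $\delta$. By (17),
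$$|P^{(j)}(h)|\le C\zeta(r+|h|)^{2-j}\qquad(j=0,1,2).$$
Put $\Lambda_1=r_{n-1}^{\varepsilon-\alpha/2}$ and $\Lambda_2=r^{\varepsilon-\alpha/2}$, so that $1\le\Lambda_1\le\Lambda_2$. Lemma 4 provides real linear functionals $\pi_1,\pi_2$ that vanish on $v_{n-L},\dots,v_{n-2}$ and satisfy
$$\pi_1(v_{n-1})=\pi_2(v_n)=1,\qquad \pi_2(v_{n-1})=0,\qquad \|\pi_1\|\le\Lambda_1/r_{n-1},\qquad \|\pi_2\|\le\Lambda_2/r.$$
Let $\theta=\pi_1(v_n)$ and $l=-P'(h_n)/2$. Choose
$$(l_1,l_2)=\begin{cases}(0,\ l),&|\theta h_{n-1}|\le r,\\ (2l/\theta,\ -l),&\text{otherwise,}\end{cases}\qquad l_3=P(h_n)+h_{n-1}\theta(l_1\theta+2l_2).$$
In both cases $l_1\theta+l_2=l$, and
$$|l_1|\le C\zeta r_{n-1},\qquad |l_2|\le C\zeta r,\qquad |l_3|\le C\zeta r^2 .$$
Define a functional $\ell$, a quadratic form $Q$ (identified with its symmetric bilinear form) and a functional $\lambda$ by
$$\ell=l_1\pi_1+l_2\pi_2,\qquad Q=-h_{n-1}(l_1\pi_1^2+2l_2\pi_1\pi_2)+l_3\pi_2^2,\qquad \lambda=-2h_n\ell-2Q(v_n,\cdot).$$
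Put
$$\Psi(h,v)=P(h)+\lambda(v)+2h\ell(v)+Q(v,v).$$
Since $\ell(v_n)=l$ and $Q(v_n,v_n)=P(h_n)$, we have $\Psi(x_n)=0$ and $\Psi'(x_n)=0$. Also $Q(v_{n-1},\cdot)=-h_{n-1}\ell$.

The bounds above, with $|\theta|\le r\|\pi_1\|$, give
$$\|\ell\|\le C\zeta\Lambda_2,\qquad \|Q\|\le C\zeta\Lambda_2^2,\qquad \|\lambda\|\le C\zeta r\Lambda_1\Lambda_2.$$
Now use $r\le r_{n-1}^\rho\le r_{n-2}^3$ and $\gamma\rho=2+\alpha/2$. We obtain
$$\begin{gathered}\zeta+\|\ell\|+\|Q\|\le Cr^{2\varepsilon},\qquad \|\lambda\|\le C\min\{r^{1+2\varepsilon},\ r^\varepsilon r_{n-1}^2\},\\ \zeta=o(r_{n-1}),\qquad \|\ell\|=o(r_{n-2}).\end{gathered}\tag{22}$$

*Step 2: the data change little.* We claim that, for $n-L\le k\le n$,
$$\Psi(x_k)=o(r_k^3),\qquad \Psi'(x_k)=o(r_k^2),\qquad \Psi(y_k)=o(r_k^3).\tag{23}$$
The $v$-component of $y_k$ is $O(r_k^2)$. For $k=n$, the claim follows from Step 1, (22) and $P(h_n-\hat d_n)=0$.

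Let $k<n$. By (22), the terms $P$ and $\lambda$ satisfy (23), and $2h\ell+Q$ is $o(r_k^3)$ at $y_k$. At $x_{n-1}$, the function $2h\ell+Q$ has value $h_{n-1}l_1$ and derivative $(2l_1,0)$. At $x_k$ with $k\le n-2$, it has value $0$ and derivative $(0,2h_k\ell)$. These quantities also satisfy (23).

*Step 3: exact correction.* Let $\chi$ be a smooth radial function, equal to $1$ near $0$ and supported in the unit ball. Multiply $\Psi$ by $\chi((x-x^*)/r^\varepsilon)$. By (22), the product has $C^3$ norm $O(r^\varepsilon)$, and it still satisfies (23). By the choice of $L$ and (17), it vanishes near $x_k$ and $y_k$ for $k<n-L$ when $n$ is large.

For $n-L\le k\le n$, consider the balls of radius $cr_k$ about $x_k$ and $y_k$. By (17) and $r_{k+1}=o(r_k)$, for small $c$ they are disjoint and contain neither an earlier data point nor $(\delta,0)$. On each ball subtract a rescaled copy of $\chi$, multiplied by the first-order Taylor polynomial of the product at $x_k$, or by its value at $y_k$. By (23), these corrections have $C^3$ norm $o(1)$. Adding the resulting function to $f$ gives $\tilde f$. □

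**Theorem 3.** *Let $\Theta>0$, and let $\eta>0$ be sufficiently small in terms of $\Theta$. For every rule and every $x_0=(s_0,v_0)$ with $v_0\ne0$, there is $F\in\mathcal F_\eta$ on which the iterates do not converge to $x^*$ inside the cone (16) with Q-order greater than $\sqrt3$.*

**Proof.** Suppose that the run is fast for every $F\in\mathcal F_\eta$. Start from $g=0$ and apply Lemma 5 repeatedly, at indices $n_1<n_2<\cdots$.

At stage $i$, let $\bar r_i$ be the current error at index $n_i$, and put $\delta_i=\bar r_i^{\,\rho}$. Take $n_i$ so large that:

- the perturbation has $C^3$ norm less than $2^{-i}\eta$;
- the current error at index $n_i+1$ is at most $\delta_i/4$;
- $\delta_i\le\bar r_i/2$ and, for $i>1$, $\delta_i\le\delta_{i-1}/5$.

The operators converge in $C^3$ to some $F\in\mathcal F_\eta$. All perturbations from stage $i$ onward preserve the data up to index $n_i$, and hence the iterates up to index $n_i+1$. Stage $i$ moves the solution by $\delta_i$, and all later stages together move it by at most $\delta_i/4$. For the limit operator, therefore,
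$$r_{n_i}\le2\bar r_i,\qquad r_{n_i+1}\ge\tfrac12\bar r_i^{\,\rho}.$$
Its Q-order is at most $\rho$, a contradiction. □

**Remark 3.** The constants in the proof of Theorem 1 are uniform over $\mathcal F_\eta$. Take $s_0>0$ and $\|v_0\|/s_0$ small, and $\eta$ small compared with $s_0$. Then rule (4) with $K_n=\log(1/\|d_n\|)$ converges inside (16) with order $\sqrt3$ for every $F\in\mathcal F_\eta$. So Theorem 3 is sharp.

## 5. Examples

The following calculations are exact; no floating-point experiments are reported.

**Example 1.** For $F(x)=x^2$, method (2) gives $x_{n+1}=(1-p_n/2-q_n/8)x_n$. The squared residual ratio used in [1] is constantly $1/16$.

| Method | Weights | $x_{n+1}/x_n$ |
|---|---|---|
| Newton | $p=1,\ q=0$ | $1/2$ |
| Traub | $p=q=1$ | $3/8$ |
| LW in [1] | $p=q=9/8$ | $19/64$ |
| RW in [1] | $p=q=35/31$ | $73/248$ |
| CM in [1] | $p=q=8/7$ | $2/7$ |
| Rule (4), $n\ge1$ | $p=1,\ q=4-K_n\lvert x_n/2\rvert^{\alpha}$ | $\frac18K_n\lvert x_n/2\rvert^{\sqrt3-1}$ |

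**Example 2.** Translate the parabola in System C of [1] until it touches the ellipse:
$$x_1^2+2x_2^2-4=0,\qquad x_1^2-x_2+\sqrt2=0 .$$
At $x^*=(0,\sqrt2)$ the kernel is the first coordinate axis, and we may take $\Pi(f_1,f_2)=f_1+4\sqrt2f_2$. Then
$$\Pi T(a,a)=(1+4\sqrt2)a_1^2+2a_2^2 .$$
Condition (H₃) holds whenever $a_1\ne0$. So Theorem 1 gives order $\sqrt3$ from all sufficiently close starting points on each nonvertical ray from $x^*$.

## 6. Conclusions

Under (H₁)–(H₃), family (2) reaches order $\sqrt3$ at singular solutions with one derivative and two function values per step. The same rule has order at least three at nonsingular solutions.

For real weights and nontangential convergence, the order $\sqrt3$ cannot be improved over this class of problems, as system (11) shows. For $C^3$ operators on Hilbert space with one-dimensional kernel, memory does not improve the Q-order attainable inside a prescribed cone.

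The barriers do not cover operator-valued weights or iterates that violate (3) or (16). Theorem 3 also leaves open the R-order for one-dimensional kernels, and the effect of memory for such kernels in a fixed finite dimension.
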